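# Reversible Algorithms on Binary Streams Need Not Be Linear Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nguyễn and Woodruff convert a turnstile streaming algorithm into a linear sketch in three steps: the algorithm is made path-reversible, then path-independent, then linear. Kallaugher and Price showed that the conclusion is false for *binary* streams, whose frequency vector never leaves $\{0,1\}^n$, as when a set or a simple graph is updated. *Which of the three steps is responsible?*

We show that on binary streams the first two steps each fail by an exponential margin, while the third holds with polynomial overhead. For every fixed $\epsilon>0$, we give a promise search problem that can be solved in $O(\log n)$ bits, but for which path-reversible algorithms need $\Omega(n^{1-\epsilon})$ bits. We give a second, non-explicit, promise search problem that has a path-reversible algorithm using $O(\log^{3/2}n)$ bits, but for which linear sketches and path-independent algorithms need $2^{\Omega(\sqrt{\log n})}$ bits. Thus an algorithm can escape linearity without ever erasing information. Finally, every $s$-bit algorithm that is path-independent on binary streams can be replaced by a non-uniform linear sketch of $O(s^3+s\log n)$ bits. Both separations also hold with weak history independence in place of path-reversibility, so weak and strong history independence can differ exponentially in space.

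# 1 Introduction

A turnstile stream builds a vector $x\in\mathbb Z^n$ by a sequence of updates $\pm e_i$. The standard way to process it is to maintain a linear sketch $Ax$. Li, Nguyễn and Woodruff [17], building on Ganguly [9], proved that an algorithm which is correct on all streams can be replaced by such a sketch at a logarithmic cost in space. Their proof passes through two intermediate kinds of automata. In a *path-reversible* automaton, an update followed by its negation restores the state. In a *path-independent* automaton, the state is determined by $x$ and the initial randomness. The reduction is the chain
$$\text{arbitrary}\ \longrightarrow\ \text{path-reversible}\ \longrightarrow\ \text{path-independent}\ \longrightarrow\ \text{linear sketch}.$$

Later work extended the equivalence to strict turnstile streams [1], to modular updates [12], and to streams of polynomial length [13]. These results do not cover algorithms that may assume $x\in\{0,1\}^n$ at all times, which is the natural assumption for a changing set or simple graph. Indeed, Kallaugher and Price [15] gave a promise decision problem that takes $O(\log n)$ bits on such binary streams, and for which linear sketches need $\Omega((n/\log n)^{1/3})$ bits. Their algorithm follows pointers stored in $x$, and discards what it has learned when a pointer changes. It is therefore neither reversible nor path-independent, and their result does not tell us where the chain breaks.

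The intermediate classes are also of interest in their own right, because of their connection to history independence [19, 20]. An algorithm is *weakly history independent* if the distribution of its memory depends only on the current $x$. This is the guarantee that, after a deletion, a snapshot of the memory looks as though the deleted item had never been present. Every path-reversible automaton can be given this property by changing its initial distribution (Lemma 1). Path independence says that each $x$ has a canonical representation once the initial randomness is fixed. Hartline et al. [11] showed that this characterizes *strong* history independence when operations can be undone, and we use that term in this sense.

**Our Contributions:** We determine what happens to each arrow of the chain on binary streams.

1. The first arrow fails. For every fixed $\epsilon>0$, there is a problem with an $O(\log n)$-bit algorithm for which every path-reversible or weakly history independent algorithm needs $\Omega(n^{1-\epsilon})$ bits (Theorem 8).

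2. The second arrow fails. There is a problem with an $O(\log^{3/2}n)$-bit algorithm that is both path-reversible and weakly history independent, for which every path-independent algorithm and every linear sketch needs $2^{\Omega(\sqrt{\log n})}$ bits (Theorem 16).

3. The third arrow holds up to a polynomial. An $s$-bit path-independent algorithm can be simulated exactly by a linear sketch with entries in $\{-1,0,1\}$ that uses $O(s^3+s\log n)$ bits (Theorem 18).

The second statement is our main result. In that algorithm each insertion acts on the states as a fixed permutation, and the corresponding deletion acts as its inverse. It is therefore path-reversible in the full sense of [9, 17], on all streams; only its correctness uses the binary promise. The lower bound holds for simultaneous communication protocols, and so also for summaries that can be merged across disjoint sets of coordinates.

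Both separating problems are promise search problems, that is, relations as in [17]. Unlike [15], we do not obtain decision problems. The second problem comes from a probabilistic construction with very large constants. The sketch in the third statement is non-uniform, as in [17], and we do not know whether the exponent 3 is necessary.

*History Independence.* Buchbinder and Petrank [5] separated weak from strong history independence exponentially in *running time*, for comparison-based heaps and queues. Our separation is in space, and places no restriction on how the algorithm computes. Cao and Yang [6] proposed to support deletion of training data by storing only sums over the data items. For data sets that are subsets of a fixed universe, with both insertions and deletions, Theorem 18 shows that this form is universal for strong history independence up to polynomial factors. Theorem 16 shows that it is not universal for weak history independence.

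*Reversible Computation.* When the input can be reread, reversibility costs only a constant factor in deterministic space [16]. Theorem 8 shows that on binary streams it can cost an exponential amount, although every update comes with an inverse update.

**Our Techniques:** For the first separation we use a pointer-following algorithm, whose main idea is taken from [15]. The new part is the lower bound. Since updates can be undone, the information that a history independent state carries about one group of coordinates cannot depend on the values of other coordinates. This resembles the no-signaling condition for nonlocal correlations [22]. In particular, the state knows no more about a location when a pointer addresses it than when no pointer does. A level inequality bounds the total knowledge, much as in [10, 14].

This argument might suggest that reversible algorithms cannot be adaptive at all. The second separation shows that they can. Let the state hold a set $C$ of literals and a counter $\theta$ that is a lower bound on the number of true literals in $C$. When an update would bring $\theta$ to zero, the counter no longer says anything about $C$. At that moment the automaton may exchange $C$ for another set, containing the literal that has just become true, and continue counting upwards from $\theta=1$. The new set may depend on everything else in memory. We run many such counters, and use this freedom to keep their sets consistent with a sparse random system of constraints. The automaton then finds solutions of the system that are biased towards true literals. A sketch can have reliable knowledge of only a few essentially different solutions, and none of them is likely to have this bias.

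For the reduction to linear sketches, the obstacle is that the differences of inputs with equal states no longer form a module. Two of them can be added only if their sum stays in $\{-1,0,1\}^n$. We store a few coordinates explicitly and use them as scratch space, in which larger integers are written in unary. The Steinitz lemma orders the additions so that the scratch space never overflows.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. A *stream* $\sigma$ is a finite sequence of updates $\pm e_i$, and $\operatorname{freq}\sigma$ is their sum. It is *binary* if every prefix has its sum in $\{0,1\}^n$. Concatenation is denoted by $\sigma\circ\tau$. The stream $\sigma^{-1}$ lists the negated updates of $\sigma$ in reverse order.

**Stream Automata.** Our model is non-uniform.

**Definition 1.** *An automaton consists of a finite state set $Q$, an initial distribution on $Q$, a possibly randomized transition for each update, and an output function on $Q$. Its space is $\lceil\log|Q|\rceil$. A problem specifies a promise $X\subseteq\{0,1\}^n$ and the valid outputs for each $x\in X$. The automaton solves the problem if, on every binary stream with $\operatorname{freq}\sigma\in X$, its output is valid with probability at least $2/3$.*

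A stored random seed is part of the state. When transitions are deterministic, $q\oplus\sigma$ denotes the state reached from $q$ by reading $\sigma$.

**Definition 2.** *An automaton is*

- *weakly history independent if the distribution of its state after a binary stream $\sigma$ depends only on $\operatorname{freq}\sigma$;*
- *path-reversible if its transitions are deterministic, and $o\oplus(\sigma\circ\tau\circ\tau^{-1})=o\oplus\sigma$ for every possible initial state $o$ and every binary stream $\sigma\circ\tau$;*
- *path-independent if its transitions are deterministic, and for every possible initial state $o$ there is a map $h_o$ with $o\oplus\sigma=h_o(\operatorname{freq}\sigma)$ for every binary stream $\sigma$.*

The last two conditions are those of [9, 17], imposed on binary streams only. A path-independent automaton has both of the other properties.

A *linear sketch* stores a seed and the image of $x$ under a homomorphism, selected by the seed, from $\mathbb Z^n$ to an abelian group. Its states are the pairs (seed, image) that arise for $x\in\{0,1\}^n$. It is a path-independent automaton.

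The next lemma is the averaging over zero-frequency streams used in [17, Theorem 4], in an exact form.

**Lemma 1.** *If a path-reversible automaton solves a problem, then so does a weakly history independent automaton with the same states.*

*Proof.* Let $O$ be the set of states reachable by binary streams of frequency $0$. Each such stream permutes $O$. These permutations are closed under composition, so they form a finite group $\Gamma$. Obtain the new initial state by applying a uniform element of $\Gamma$ to the old one. This amounts to prepending a random binary stream of frequency $0$, so correctness is preserved.

The new initial distribution is $\Gamma$-invariant. If $\sigma,\tau$ are binary streams of equal frequency and $q\in O$, then $q\oplus\sigma=(q\oplus(\sigma\circ\tau^{-1}))\oplus\tau$. Since $\sigma\circ\tau^{-1}$ acts as an element of $\Gamma$, the two streams lead to the same distribution. □

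**Simultaneous Protocols.** Suppose the coordinates are split into $k$ blocks. In a $b$-bit *simultaneous protocol*, player $t$ sees block $t$ and sends a $b$-bit message to a referee, who produces the output. Public randomness is free.

**Lemma 2.** *Let $h=h_o$ belong to a path-independent automaton with space $s$. If $h(x)=h(y)$ and $x+u,\,y+u\in\{0,1\}^n$, then $h(x+u)=h(y+u)$. Consequently, for any partition into blocks, the automaton can be simulated by an $s$-bit simultaneous protocol.*

*Proof.* The same updates lead from $x$ to $x+u$ and from $y$ to $y+u$ within the cube. This proves the first claim.

For the second, choose $o$ publicly. Write $x=\sum_t x^{(t)}$ with $x^{(t)}$ supported on block $t$, and let player $t$ send $h(x^{(t)})$. The referee picks some $y^{(t)}$ supported on block $t$ with the same state. Replacing one block at a time gives $h(\sum_t y^{(t)})=h(x)$. □

**Two Classical Tools.** The first is a standard consequence of hypercontractivity. Fourier coefficients are taken with respect to the uniform measure on a Boolean cube.

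**Lemma 3.** *If $0\le f\le M$, $\mathbb E f=1$, and $t\geq1$ is an integer, then $\sum_{|S|=t+1}\hat f(S)^2\le e^2(t+\ln M)^{t+1}$.*

*Proof.* The Bonami–Beckner inequality [21, Chapter 9] states that $\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$. The right side is at most $M^{2\rho}$. Take $\rho=1/(t+\ln M)$. □

**Theorem 4** (Steinitz lemma [8])**.** *Vectors in $[-1,1]^d$ that sum to zero can be ordered so that every partial sum lies in $[-d,d]^d$.*

## 3 Separation from Path-Reversible Automata

Fix an integer $t\ge1$, let $d=48t$, and let $N$ be a large power of two. The input consists of $N$ *words*. Each word has a *tag* bit and $d$ *pointers* of $\log N$ bits, each of which addresses a word. Thus $n=N(1+d\log N)$. Let $p_u$ denote the pointer bits of word $u$.

A *candidate* is a pair $(u,J)$, where $u$ is a word and $J$ is a set of $t$ coordinates lying in $t$ distinct words other than $u$. It is *linked* if $u$ has a pointer to each of these $t$ words. The task is to output a linked candidate, together with the parity of the tag of $u$ and the bits $x_j$, $j\in J$. The promise has two parts:

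(P1) At most $N/2$ words are zero.

(P2) In every set $S$ of $N/2$ words, at least $N/4$ words point to $t$ or more distinct words outside $S$.

**Lemma 5.** *A uniform $x$ satisfies the promise with probability $1-o(1)$.*

*Proof.* This is clear for (P1). For (P2), fix $S$ and $u\in S$, and reveal the pointers of $u$ one at a time. Until $t$ distinct words outside $S$ have been found, each pointer finds a new one with probability at least $1/2-t/N\ge1/3$. By Hoeffding's inequality, $u$ fails with probability at most $\exp(-2(15t)^2/(48t))<2^{-12}$. The words are independent, so (P2) fails with probability at most $2^N\cdot2^{N/2}\cdot2^{-3N}$. □

**Lemma 6.** *The problem can be solved in $O(t\log n)$ bits.*

*Proof.* Choose a uniform word $u$ and maintain it exactly. For each of its pointers, keep a record of the latest update to the word that the pointer currently addresses. Erase all records whenever $u$ is updated. In a binary stream the sign of an update reveals the new value of its coordinate, so each record gives a correct bit of $x$. The algorithm can answer if it ends with records from $t$ distinct words.

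Order the words by the time of their last update, with words that are never updated placed first. Let $S$ be the first half. By (P1), every word outside $S$ is updated at some time, and its last update comes after all updates to words in $S$. By (P2), the algorithm can answer with probability at least $1/4$. Four independent copies succeed with probability greater than $2/3$. □

**Lemma 7.** *A weakly history independent automaton that solves the problem has space $\Omega_t(N^{t/(t+1)})$.*

*Proof.* Let $x$ be uniform, and let $q$ be the state after a binary stream with frequency $x$. For a candidate $(u,J)$, let $\chi_{u,J}(x)\in\{\pm1\}$ encode the required parity, and put
$$\beta_{u,J}=\mathbb E[\chi_{u,J}(x)\mid q,p_u].$$

We first claim that $\mathbb E[\beta_{u,J}^2\mid p_u=a]$ does not depend on $a$. Given $a$ and $a'$, there is one sequence of updates that changes $p_u$ from $a$ to $a'$, whatever the other coordinates are. It does not change $\chi_{u,J}$. By history independence, the law of $(\chi_{u,J},q)$ given $p_u=a'$ is obtained from its law given $p_u=a$ by passing $q$ through a fixed Markov kernel. By Jensen's inequality, the quantity for $a'$ is at most the quantity for $a$. Exchanging $a$ and $a'$ proves the claim.

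Whether $(u,J)$ is linked depends only on $p_u$, and it is linked with probability at most $(d/N)^t$. Hence
$$\mathbb E\big[\mathbf 1\{(u,J)\text{ is linked}\}\,\beta_{u,J}^2\big]\le(d/N)^t\,\mathbb E\beta_{u,J}^2.\tag{1}$$

Next we bound the sum of the right sides. Fix a set $U$ of words, and let $y=(p_u)_{u\in U}$. Given $y$ and $q$, the other coordinates have a density $f$ bounded by $M=1/\Pr[q\mid y]$. Suppose that $u\in U$ and that $J$ lies in words outside $U$. Then $\mathbb E[\chi_{u,J}\mid q,y]$ is a Fourier coefficient of $f$ at level $t+1$, and different such candidates give different coefficients. Conditioning on $y$ instead of $p_u$ can only increase the mean square. By Lemma 3, the sum of $\mathbb E\beta_{u,J}^2$ over these candidates is at most
$$e^2\,\mathbb E(t+\ln M)^{t+1}\le e^2(t+\ln|Q|)^{t+1}.$$
Here we used $\mathbb EM\le|Q|$ and the concavity of $(t+\ln z)^{t+1}$ for $z\ge1$. A uniformly random $U$ includes a given candidate in this sum with probability $2^{-t-1}$. Therefore
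$$\sum_{u,J}\mathbb E\beta_{u,J}^2\le2^{t+1}e^2(t+\ln|Q|)^{t+1}.\tag{2}$$

The output is a function of $q$. The probability that it is a linked candidate with the correct parity is thus at most
$$\frac12+\frac12\sum_{u,J}\mathbb E\big[\mathbf 1\{(u,J)\text{ is output}\}\,\mathbf 1\{(u,J)\text{ is linked}\}\,|\beta_{u,J}|\big].$$
At most one candidate is output. By the Cauchy–Schwarz inequality, (1) and (2), the square of the last sum is at most $(d/N)^t\,2^{t+1}e^2(t+\ln|Q|)^{t+1}$. By Lemma 5 the success probability is at least $2/3-o(1)$, and the bound follows. □

Choose $t$ with $1/(t+1)<\epsilon$, and pad the input with unused coordinates. Lemmas 1, 6 and 7 give

**Theorem 8.** *For every fixed $\epsilon>0$ and all large $n$, there is a promise search problem on $\{0,1\}^n$ such that*

1. *some automaton solves it on binary streams in $O(\log n)$ bits;*
2. *every path-reversible or weakly history independent automaton that solves it uses $\Omega(n^{1-\epsilon})$ bits.*

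## 4 Separation from Path-Independent Automata

For an integer $g\ge3$, set
$$r=16g+1,\qquad\delta=\frac1{8\sqrt r},\qquad\eta=\frac1{(32g)^2}.$$
Since $\delta=\Theta(g^{-1/2})$, we can fix a constant $g$ so large that $(1-\delta)^{g-1}\le\eta/2$ and $4/r<\delta$. All asymptotic notation in this section refers to a parameter $k\to\infty$. Let $D=\lceil12k/\eta\rceil$, let $p$ be a prime between $2^{4gDk}$ and $2^{4gDk+1}$, and put $\varepsilon=p^{-1/5}$.

**The Problem.** There are $k$ blocks, each with variables indexed by $[r]\times\mathbb F_p$. Thus $n=krp$ and $\log n=\Theta(k^2)$.

A *line* in a block is a set of variables $\{(i,\alpha+\beta i):i\in[r]\}$ with $\alpha,\beta\in\mathbb F_p$. Two lines share at most one variable, and each variable lies on $p$ lines. Each line gives two *clauses*: the set of its $r$ positive literals, and the set of its $r$ negative literals. A block has $2p^2$ clauses, and each literal is in $p$ of them. For a set $C$ of literals, let $\operatorname{val}_x(C)$ be the number of them that are true under $x$.

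We use a hypergraph to say which blocks are constrained together.

**Lemma 9.** *For large $k$, there is a $g$-uniform hypergraph $\mathcal G$ on $[k]$ with the following properties.*

(G1) *Every vertex has degree between $D/2$ and $D$.*

(G2) *If $t\in A\subseteq[k]$ and $|A|\le(1-\delta)k$, then at most $\eta D$ edges contain $t$ and lie inside $A$.*

(G3) *Every set of at least $k/(2r)$ vertices contains an edge.*

A *local pattern* consists of one clause from each block in some edge of $\mathcal G$. We will declare some local patterns *admissible*. A *partial codeword* is a set of clauses from distinct blocks in which every local pattern is admissible. Its *domain* is the set of those blocks. A *codeword* is a partial codeword $c=(c_1,\dots,c_k)$ with domain $[k]$.

**Lemma 10.** *For large $k$, the admissible patterns can be chosen so that the following hold.*

(A1) *For each partial codeword $c$ and block $t$ outside its domain, there is a number $M>0$ with this property: every literal of block $t$ lies in between $(1-\varepsilon)M$ and $(1+\varepsilon)M$ clauses $C$ such that $c\cup\{C\}$ is a partial codeword.*

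(A2) *Every set of $m\le2^k$ clauses contains at most $12Dm$ admissible patterns.*

Both objects are chosen at random, and the calculations are in Appendix A. Let $\mathcal C$ be the set of codewords. It is nonempty by (A1).

**Definition 3.** *A witness for $x$ is a pair $(c,I)$ with $c\in\mathcal C$ and $I\subseteq[k]$ such that*

(W1) *$|I|\ge(1-3/r)k$;*

(W2) *$\operatorname{val}_x(c_t)\ge2$ for every $t\in I$;*

(W3) *$\operatorname{val}_x(c_t)>r/2$ for at least $(1/2+2\delta)k$ blocks $t$.*

The problem is to output a witness. We fix the promise at the end of the section.

**The Reversible Automaton.** The automaton will exchange clauses that contain $\neg z$ for clauses that contain $z$. For this to be a bijection, the two counts in (A1) must be exactly equal. We arrange this by adding a small number of auxiliary tuples.

A *symbol* of a block is a clause or a set consisting of one literal. Let $\Omega$ be the set of tuples $\omega=(\omega_1,\dots,\omega_k)$ with $\omega_t$ a symbol of block $t$. A function $w:\Omega\to\mathbb Z$ is *balanced in direction $t$* if the following holds for each variable $z$ of block $t$ and each fixing of the other coordinates: the tuples with $z\in\omega_t$ have the same total weight as those with $\neg z\in\omega_t$. It is *balanced* if this holds in every direction. Let $w_0$ be the indicator function of $\mathcal C$.

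**Lemma 11.** *There is a balanced $w:\Omega\to\mathbb Z_{\ge0}$ with $\|w-w_0\|_1=o(|\mathcal C|)$.*

*Proof.* Write $[C]$ for the unit mass at a symbol $C$. Let $v_C(z)$ be $1$ if $z\in C$, $-1$ if $\neg z\in C$, and $0$ otherwise. Let $J_t$ be the linear operator that acts in coordinate $t$ by
$$[C]\ \mapsto\ -\sum_z v_C(z)\,[\{z\}].$$
Its $\ell_1$ operator norm is at most $r$, and every function in the range of $\mathrm{Id}+J_t$ is balanced in direction $t$. The operators $J_t$ commute, so $w'=\prod_t(\mathrm{Id}+J_t)w_0$ is balanced.

Fix the coordinates other than $t$, and let $n_\lambda$ count the completions to a codeword whose $t$-th clause contains the literal $\lambda$. By (A1), $|n_z-n_{\neg z}|\le2\varepsilon(n_z+n_{\neg z})$. Summing over $z$ and over all fixings gives $\|J_tw_0\|_1\le2\varepsilon r|\mathcal C|$. Expanding the product, we get
$$\|w'-w_0\|_1\le\sum_{\emptyset\ne U\subseteq[k]}r^{|U|-1}\cdot2\varepsilon r|\mathcal C|\le2\varepsilon(1+r)^k|\mathcal C|.$$
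This also bounds the total negative weight of $w'$.

To remove the negative weights, consider
$$B_\omega=\bigotimes_{t=1}^k\Big([\omega_t]+\sum_{\lambda\in\omega_t}[\{\neg\lambda\}]\Big).$$
This function is nonnegative and balanced, satisfies $B_\omega(\omega)\geq1$, and has total weight at most $(1+r)^k$. Hence $w=w'+\sum_\omega\max\{0,-w'(\omega)\}B_\omega$ is nonnegative and balanced, and $\|w-w_0\|_1\le4\varepsilon(1+r)^{2k}|\mathcal C|$. Finally, $\varepsilon=2^{-\Omega(k^2)}$. □

**Lemma 12.** *There is a weakly history independent automaton with space $O(k^3)$ in which each $e_i$ acts as a permutation of the states and $-e_i$ acts as its inverse. For uniform $x$, it outputs a witness with probability $1-o(1)$.*

*Proof.* Take $w(\omega)$ distinguishable copies of each tuple $\omega$. A state is a copy of some $\omega$ together with counters $\theta_t\in\{1,\dots,|\omega_t|\}$ for $t\in[k]$. There are at most $2(2p^2r)^k=2^{O(k^3)}$ states.

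We define the insertion of a variable $z$ in block $t$. It fixes all states in which $\omega_t$ contains neither $z$ nor $\neg z$. Since $w$ is balanced, the remaining copies can be matched in pairs $(\omega^-,\omega^+)$ that agree outside coordinate $t$ and have $\neg z\in\omega^-_t$ and $z\in\omega^+_t$. For each pair, and each setting of the other counters, the insertion advances the state along the following cycle, in which only $\theta_t$ is shown:
$$(\omega^-,|\omega^-_t|)\to\cdots\to(\omega^-,2)\to(\omega^-,1)\to(\omega^+,1)\to(\omega^+,2)\to\cdots\to(\omega^+,|\omega^+_t|)\to(\omega^-,|\omega^-_t|).$$
The deletion of $z$ is the inverse permutation.

Let $O_x$ be the set of states with $\theta_t\le\operatorname{val}_x(\omega_t)$ for all $t$. We claim that if $x_z=0$, the insertion of $z$ maps $O_x$ onto $O_{x+e_z}$. Fixed states belong to both sets or to neither. A cycle in which one of the other counters is too large meets neither set. On any other cycle, put
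$$a=\operatorname{val}_x(\omega^-_t)\ge1,\qquad a'=\operatorname{val}_x(\omega^+_t)\le|\omega^+_t|-1.$$
Then $O_x$ occupies the $a$ positions before the arrow $(\omega^-,1)\to(\omega^+,1)$ and the $a'$ positions after it. The set $O_{x+e_z}$ occupies $a-1$ positions before it and $a'+1$ after it. This is the same arc advanced by one step, which proves the claim.

It follows that all the sets $O_x$ have the same size. They are nonempty, since each state belongs to one of them. Start from a uniform state in $O_0$. After any binary stream with frequency $x$, the state is uniform in $O_x$, so the automaton is weakly history independent. If $\omega\in\mathcal C$, it outputs $(\omega,\{t:\theta_t\ge2\})$. Otherwise its output is arbitrary. In the first case (W2) always holds.

Now let $x$ be uniform. The pair $(x,q)$ is then uniform among all pairs with $q\in O_x$. So the tuple $\omega$ has probability proportional to $w(\omega)\prod_t(|\omega_t|/2)$. Since $|\omega_t|\le r$, with equality for clauses, Lemma 11 shows that $\omega\in\mathcal C$ with probability $1-o(1)$.

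Condition on a copy of a codeword $\omega$. The blocks, with their counters, are now independent. In block $t$, the pair (assignment, $\theta_t$) is uniform among the $r2^{r-1}$ pairs in which the assignment is restricted to the line of $\omega_t$ and $1\le\theta_t\le\operatorname{val}_x(\omega_t)$. Therefore $\Pr[\theta_t=1]\le2/r$, and
$$\Pr[\operatorname{val}_x(\omega_t)=j]=\frac{j\binom rj}{r2^{r-1}}=\binom{r-1}{j-1}2^{-(r-1)}.$$
As $r$ is odd and $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$,
$$\Pr[\operatorname{val}_x(\omega_t)>r/2]=\frac12+\binom{r-1}{(r-1)/2}2^{-r}\ge\frac12+\frac1{\sqrt{8r}}>\frac12+2\delta.$$
By Hoeffding's inequality, (W1) and (W3) hold with probability $1-e^{-\Omega(k)}$. □

**The Lower Bound.** Consider a deterministic $b$-bit simultaneous protocol with one player for each block, and let $x$ be uniform. Call a message *typical* if its probability is at least $2^{-b}/(100k)$. Put $\xi=2^{-r-1}$. A clause $C$ of block $t$ is *safe* for a message of player $t$ if, conditioned on that message, $\Pr[\operatorname{val}_x(C)\le1]\le\xi$.

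We first show that a message makes few clauses safe. We then show that few clauses support few essentially different codewords.

**Lemma 13.** *A typical message has at most $\ell=O((b+\log k)^2)$ safe clauses.*

*Proof.* Take $T$ safe clauses whose lines are either pairwise disjoint, or distinct and through one common variable. In the second case, delete from each clause its literal at the common variable. The clauses now have disjoint sets of variables. Let $Y$ count those in which all remaining literals are false.

Without conditioning, $Y$ is binomial with mean at least $2\xi T$, and a Chernoff bound gives $\Pr[Y\le\frac32\xi T]\le e^{-\xi T/16}$. Given the message, $\mathbb EY\le\xi T$, so this event has conditional probability at least $1/3$. Thus $2^{-b}/(300k)\le e^{-\xi T/16}$, and $T\le T_0$ for some $T_0=O(b+\log k)$.

Call a line safe if one of its clauses is safe. A maximal family of disjoint safe lines covers at most $rT_0$ variables. Every safe line contains one of these variables, and each variable lies on at most $T_0$ safe lines. So there are at most $2rT_0^2$ safe clauses. □

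Call a partial codeword *long* if it has at least $(1-4/r)k$ clauses.

**Lemma 14.** *Let $W$ be a set of at most $2^k$ clauses. There is a family $F$ of at most $(32g)^2|W|/k$ partial codewords such that every long partial codeword contained in $W$ shares more than $(1-\delta)k$ clauses with some member of $F$.*

*Proof.* Let $F$ be a maximal family of long partial codewords contained in $W$, any two of which share at most $(1-\delta)k$ clauses. It has the covering property, by maximality and because $4/r<\delta$. It remains to bound its size.

By (G1), $\mathcal G$ has at least $kD/(2g)$ edges. At most $4kD/r\le kD/(4g)$ of them meet the complement of the domain of a given long partial codeword. So each member of $F$ contains at least $kD/(4g)$ admissible patterns.

By (A2) and Hall's theorem, we can assign each admissible pattern $\tau\subseteq W$ to one of its clauses so that no clause receives more than $12D$ patterns. Write $\tau\to C$ for this assignment. Let $n_C$ and $n_\tau$ count the members of $F$ that contain $C$ and $\tau$, respectively.

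Fix a clause $C$ in block $t$. The sum $\sum_{\tau\to C}n_\tau^2$ counts triples $(c,c',\tau)$ with $c,c'\in F$, $\tau\to C$ and $\tau\subseteq c\cap c'$. For $c=c'$ there are at most $D$ choices of $\tau$, by (G1). For $c\ne c'$ there are at most $\eta D$, by (G2) applied to the set of blocks where $c$ and $c'$ share a clause. By Cauchy–Schwarz,
$$\sum_{\tau\to C}n_\tau\le\sqrt{12D\,(Dn_C+\eta Dn_C^2)}\le4D\big(\sqrt{n_C}+\sqrt\eta\,n_C\big).$$
Sum over $C\in W$, and use $\sum_Cn_C\le k|F|$ to obtain
$$\frac{kD}{4g}|F|\le4D\sqrt{|W|\,k|F|}+4D\sqrt\eta\,k|F|.$$
Since $4\sqrt\eta=1/(8g)$, this gives $k|F|\le(32g)^2|W|$. □

**Lemma 15.** *There is a constant $c_0>0$ such that, for large $k$ and $b\le2^{c_0k}$, the protocol outputs a witness with probability at most $1/10$.*

*Proof.* Let $K=\lfloor e^{\delta^2k}\rfloor$, so that $kK\le2^k$. Choose $c_0$ so small that Lemma 13 holds with an integer $1\le\ell\le\sqrt K$. Let $L_t$ be the set of safe clauses for the message of player $t$ if that message is typical, and let $L_t=\emptyset$ otherwise. These random sets are independent, and each has size at most $\ell$.

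Call a clause $C$ of block $t$ *popular* if $\Pr[C\in L_t]>\ell/K$. The set $W$ of popular clauses depends only on the protocol, and $|W|\le kK$. Let $F$ be the family that Lemma 14 gives for $W$. We exclude four events.

*(a) Some message is not typical.* This has probability at most $1/100$.

*(b) All messages are typical, and the output $(c,I)$ satisfies (W2) although $c_t\notin L_t$ for more than $5/\xi$ indices $t\in I$.* Given the messages, the output is fixed and the blocks are independent. So this has probability at most $(1-\xi)^{5/\xi}<1/100$.

*(c) Some admissible pattern consists entirely of unpopular clauses of $\bigcup_tL_t$.* For the unpopular clauses of block $t$, the numbers $(K/\ell)\Pr[C\in L_t]$ lie in $[0,1]$ and sum to at most $K$. The polytope defined by these constraints has integral vertices. Hence the numbers are the inclusion probabilities of a random set $Z_t$ of at most $K$ unpopular clauses. Draw the $Z_t$ independently. A pattern has its $g$ clauses in different blocks, so the expected number of patterns as in (c) equals
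$$(\ell/K)^g\cdot\mathbb E\Big[\#\big\{\text{admissible patterns in }\textstyle\bigcup_tZ_t\big\}\Big].$$
By (A2), this is at most $K^{-g/2}\cdot12DkK=o(1)$.

*(d) Some member of $F$ has more than $(1/2+\delta)k$ clauses $C$ with $\operatorname{val}_x(C)>r/2$.* The family $F$ is fixed, and within a member these events are independent with probability $1/2$. So (d) has probability at most $(32g)^2Ke^{-2\delta^2k}=o(1)$.

Suppose that none of these events occurs, and that the output $(c,I)$ satisfies $c\in\mathcal C$, (W1) and (W2). Remove from $c$ the clauses outside $I$, the at most $5/\xi$ further clauses that are not in their lists $L_t$, and the remaining unpopular clauses. By (G3) and the exclusion of (c), the last step removes fewer than $k/(2r)$ clauses. For large $k$, what remains is a long partial codeword contained in $W$.

Therefore $c$ shares more than $(1-\delta)k$ clauses with a member of $F$. Since (d) does not occur, fewer than $(1/2+2\delta)k$ clauses of $c$ have $\operatorname{val}_x>r/2$. Thus (W3) fails. The protocol succeeds with probability at most $2/100+o(1)$. □

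Let the promise $X$ consist of those $x$ for which the automaton of Lemma 12 outputs a witness with probability at least $2/3$. By history independence, this does not depend on the stream. By Markov's inequality, $X$ contains a $1-o(1)$ fraction of the cube.

A randomized protocol that solves the problem on $X$ therefore outputs a witness for uniform $x$ with probability at least $2/3-o(1)$. Fixing its randomness and applying Lemma 15 gives $b>2^{c_0k}$. By Lemma 2, the same bound applies to path-independent automata. Recalling that $k=\Theta(\sqrt{\log n})$, and padding with unused coordinates, we arrive at

**Theorem 16.** *For all large $n$, there is a promise search problem on $\{0,1\}^n$ such that*

1. *it is solved on binary streams in $O(\log^{3/2}n)$ bits by a weakly history independent automaton in which $e_i$ and $-e_i$ act as inverse permutations, and which is therefore path-reversible;*
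2. *every path-independent automaton and every linear sketch that solves it uses $2^{\Omega(\sqrt{\log n})}$ bits;*
3. *for a fixed partition into $\Theta(\sqrt{\log n})$ blocks, every public-coin simultaneous protocol that solves it needs messages of $2^{\Omega(\sqrt{\log n})}$ bits.*

## 5 Reduction to Linear Sketches

Fix a path-independent automaton with space $s\ge1$ and an initial state $o$, and write $h=h_o$. Define the *kernel*
$$\mathcal K=\{x-y:\ x,y\in\{0,1\}^n,\ h(x)=h(y)\}.$$
It contains $0$ and is closed under negation. By Lemma 2, for any $x,y\in\{0,1\}^n$ we have $h(x)=h(y)$ if and only if $x-y\in\mathcal K$.

On unrestricted streams the kernel is a submodule of $\mathbb Z^n$ [9]. Here it need not even be the set of points of a submodule in $\{-1,0,1\}^n$. For example, take $n=3$, identify each vector of weight one with its complement, and keep $000$ and $111$ separate. This is path-independent, since no update is allowed at both a vector and its complement. Yet three elements of its kernel sum to $(1,1,1)\notin\mathcal K$. Only the following closure property remains.

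**Lemma 17.** *If $u,v\in\mathcal K$ and $u+v\in\{-1,0,1\}^n$, then $u+v\in\mathcal K$.*

*Proof.* For each $i$, the integers $0$, $u_i$ and $u_i+v_i$ differ pairwise by at most one. So there is an $x$ with $x,\ x+u,\ x+u+v\in\{0,1\}^n$. These three vectors have the same state. □

**Theorem 18.** *Let a path-independent automaton have space $s\geq1$. For each initial state $o$, there is a matrix $A_o$ with entries in $\{-1,0,1\}$ and at most $s^3+2s$ rows such that*

1. *$A_ox$ determines $h_o(x)$ for every $x\in\{0,1\}^n$;*
2. *$A_ox$ takes at most $2^{s^3+s}(2n+1)^s$ values on $\{0,1\}^n$.*

*In particular, the linear sketch that stores $o$ and $A_ox$ uses $O(s^3+s\log n)$ bits and has the same output distribution as the automaton on every binary stream.*

*Proof.* Call $B\subseteq[n]$ *independent* if no nonzero element of $\mathcal K$ is supported on $B$. Then $h$ is injective on the binary vectors supported on $B$, so $|B|\le s$.

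Choose disjoint sets $B_1,\dots,B_{s^2+1}$ in turn, each a maximal independent subset of the coordinates not yet used. They may be empty. Let $E$ be their union, $R=[n]\setminus E$, and $B=B_{s^2+1}$. If $i\notin B_1\cup\dots\cup B_j$, then by maximality some element of $\mathcal K$ supported on $B_j\cup\{i\}$ has $i$-th coordinate $1$. This gives two families of vectors with entries in $\{-1,0,1\}$.

- For each $i\in R$, there is a vector $a_i$ supported on $B$ with $e_i-a_i\in\mathcal K$.
- For each $j\in B$ and $l\in[s]$, there is a vector $c_{j,l}$ with $e_j-c_{j,l}\in\mathcal K$. We take different pairs $(j,l)$ to use different sets among $B_1,\dots,B_{s^2}$, so the supports of these vectors are pairwise disjoint and avoid $B\cup R$.

Define
$$A_ox=\Big(x|_E,\ \sum_{i\in R}x_ia_i\Big)\in\mathbb Z^E\times\mathbb Z^B.$$
The number of rows and conclusion 2 follow from $|E|\le s^3+s$ and $|B|\le s$.

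For conclusion 1, suppose that $A_ox=A_oy$, and put $u=x-y$. Then $u$ is supported on $R$, and $\sum_iu_ia_i=0$. We must show that $u\in\mathcal K$. By Theorem 4, the support of $u$ can be ordered as $i_1,\dots,i_m$ so that each partial sum $P_\nu=\sum_{\mu\le\nu}u_{i_\mu}a_{i_\mu}$ lies in $\{-s,\dots,s\}^B$. For $P$ in this box, define its unary encoding
$$\operatorname{enc}(P)=\sum_{j\in B}\operatorname{sign}(P(j))\sum_{l=1}^{|P(j)|}c_{j,l}.$$
By disjointness of the supports, it has entries in $\{-1,0,1\}$. We prove by induction that
$$z_\nu:=\sum_{\mu\le\nu}u_{i_\mu}e_{i_\mu}-\operatorname{enc}(P_\nu)\in\mathcal K.$$

We have $z_0=0$. Suppose that $z_{\nu-1}\in\mathcal K$, and write $i=i_\nu$. First add $u_i(e_i-a_i)$. Its support is disjoint from that of $z_{\nu-1}$, so the sum is in $\mathcal K$ by Lemma 17.

Next, handle in turn each $j\in B$ for which $\zeta=P_\nu(j)-P_{\nu-1}(j)$ is nonzero. The current vector has $j$-th coordinate $-\zeta$, where $\zeta\in\{\pm1\}$. Add $\zeta(e_j-c_{j,l})$, with $l=\max\{|P_{\nu-1}(j)|,|P_\nu(j)|\}$. This clears coordinate $j$, and changes the $j$-th part of the encoding from that of $P_{\nu-1}$ to that of $P_\nu$. All entries stay in $\{-1,0,1\}$, so Lemma 17 applies at each step. The final vector is $z_\nu$.

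Since $P_m=0$, we conclude that $u=z_m\in\mathcal K$. □

# A Omitted Proofs from Section 4

We use the standard Chernoff and Hoeffding bounds [2, 7, 18].

*Proof of Lemma 9.* Include each $g$-subset of $[k]$ independently with probability $(3D/4)/\binom{k-1}{g-1}$. This is less than one for large $k$, since $g\ge3$ and $D=\Theta(k)$.

Each degree has mean $3D/4$, so (G1) fails with probability at most $ke^{-\Omega(k)}$.

For fixed $t$ and $A$, the count in (G2) is binomial with mean at most $(3D/4)(1-\delta)^{g-1}\le\eta D/2$. It exceeds $\eta D$ with probability at most $e^{-\eta D/6}\le e^{-2k}$. There are at most $k2^k$ choices of $t$ and $A$.

A fixed set of at least $k/(2r)$ vertices contains $\Omega(kD)=\Omega(k^2)$ edges in expectation, and contains none with probability $e^{-\Omega(k^2)}$. There are at most $2^k$ such sets. Hence all three properties hold with probability $1-o(1)$. □

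*Proof of Lemma 10.* Declare each local pattern admissible independently with probability $\rho=p^{-1/(2D)}$. By the choice of $p$, we have $\rho\le2^{-2gk}$.

For (A1), fix any set $c$ of clauses from distinct blocks, a block $t$ not among them, and a literal $\lambda$ of block $t$. Let $j\le D$ count the edges that contain $t$ and whose other blocks are all represented in $c$. For each of the $p$ clauses $C\ni\lambda$, the set $c\cup\{C\}$ has exactly $j$ local patterns containing $C$. These patterns are different for different $C$. So the number of clauses for which all $j$ are admissible is binomial, with mean $M=p\rho^j\ge\sqrt p$. This mean does not depend on $\lambda$.

The count lies outside $(1\pm\varepsilon)M$ with probability at most $2\exp(-p^{1/10}/3)$. There are $2^{O(k^3)}$ choices of $c$, $t$ and $\lambda$, and $p=2^{\Theta(k^2)}$. Thus (A1) holds with probability $1-o(1)$.

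For (A2), a set of $m\le2^k$ clauses contains at most $m^g\le\rho^{-1/2}$ local patterns. The probability that $12Dm$ or more of them are admissible is at most
$$(m^g\rho)^{12Dm}\le\rho^{6Dm}=p^{-3m}.$$
There are at most $(2kp^2)^m$ such sets. So (A2) fails with probability at most $\sum_{m\ge1}(2k/p)^m=o(1)$. □
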